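\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title{Heads and tails:\\ \Large A short proof that approaching the generalized Singleton bound\\ with fixed list size $L\ge 2$ takes exponential alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alrabiah, Guruswami, and Li proved that, for fixed $L\ge2$ and $R\in(0,1)$, a sufficiently long code of rate $R$ that is list-of-$L$ decodable up to error fraction $\frac{L}{L+1}(1-R-\eps)$ has alphabet size $\exp(\Omega_{L,R}(1/\eps))$. We give a one-page proof of their theorem, made of one pigeonhole lemma and one union bound. We keep their bad list-decoding configuration, but measure distances between codewords only on a suffix of the coordinates. This removes both auxiliary results behind their proof: the existence of a subcode with large distance, and the existence of a set system with large unions.

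The shorter proof also gives a better bound. For any such code of length $n\ge 3L/\eps$, linear or not, the alphabet size is at least $2^{R(1-R)/(24L\eps)}$. The constant in the original exponent was exponentially small in $L$ unless the code satisfied an extra distance assumption.
\end{abstract}

\section{Introduction}

The Singleton bound \cite{Sin64} limits unique decoding of rate $R$ codes to an error fraction of about $\frac12(1-R)$. If the decoder may return $L$ candidates, the limit becomes $\frac{L}{L+1}(1-R)$, by the \emph{generalized Singleton bound} of Shangguan and Tamo \cite{ST20}. For $L=1$, algebraic-geometry codes come within $\eps$ of the limit over alphabets of size $O(1/\eps^2)$ \cite{TVZ82,GS95}. Alrabiah, Guruswami, and Li \cite{AGL24} showed that for each fixed $L\ge2$, the alphabet has to be exponential in $1/\eps$.

We give a short, self-contained proof of their theorem, with explicit constants. Call a code $C\subseteq[q]^n$ \emph{$(p,L)$-list-decodable} if no Hamming ball of radius $pn$ contains $L+1$ of its codewords.

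\begin{theorem}\label{thm:main}
Let $L\ge2$ be an integer, $R\in(0,1)$, $\eps>0$, and $n\ge 3L/\eps$. If $C\subseteq[q]^n$ has rate at least $R$ and is $(\frac{L}{L+1}(1-R-\eps),L)$-list-decodable, then
\[
 q\ge 2^{\alpha_{L,R}/\eps},\qquad\text{where}\quad \alpha_{L,R}:=\frac{R(1-R)}{24L}.
\]
\end{theorem}

This is \cite[Theorem 1.1]{AGL24} in full generality, with no assumption on linearity or minimum distance. The constant obtained there is exponentially small in $L$, and is improved to $\Omega_R(1/L)$ only for codes that satisfy an additional distance assumption \cite[Section 5]{AGL24}.

\begin{remark}\label{rem:small}
Shrinking the radius preserves list-decodability. So for any $n$ and any $\eps\ge0$, we may apply Theorem~\ref{thm:main} with $\max(\eps,3L/n)$ in place of $\eps$. This gives $q\ge2^{\Omega_{L,R}(1/\eps)}$ throughout the range $\eps\ge1/n$. For codes that meet the generalized Singleton bound exactly ($\eps=0$) with $L\ge2$, it gives $q\ge 2^{R(1-R)n/(72L^2)}$.
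\end{remark}

The first exponential bound of this kind is due to Brakensiek, Dhar, and Gopi \cite{BDG24}, who treated linear MDS codes with $L=2$ and $\eps=0$. The proof in \cite{AGL24} grew out of theirs, and ours grows out of \cite{AGL24}. Section~\ref{ssec:comparison} says what is inherited and what is different. Chen, Cheraghchi, Si, and Zhang \cite{CCSZ26} recently adapted the same pigeonhole idea to list recovery of folded Reed--Solomon codes.

For fixed $L$ and $R$, the dependence on $\eps$ in Theorem~\ref{thm:main} is optimal. Alphabets of size $2^{O(1/\eps)}$ suffice for expurgated random codes \cite[Proposition 1.4]{AGL24}, and Goyal and Guruswami \cite{GG26} show that $2^{O((\log L)/\eps)}$ suffices for random linear codes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. Subscripts in $\Omega_{L,R}(\cdot)$ list the parameters on which the hidden constant may depend. A \emph{code} is a set $C\subseteq[q]^n$ with $q\ge2$, and its \emph{rate} is $\frac1n\log_q|C|$.

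For words $x,y\in[q]^n$ and a set $T\subseteq[n]$, let $d_T(x,y)$ be the number of coordinates in $T$ on which $x$ and $y$ differ. Thus $d:=d_{[n]}$ is the Hamming distance. Distinct words may have $d_T(x,y)=0$.

\section{Technical overview}

This section is only for orientation. The proof in Section~\ref{sec:proof} does not depend on it.

\subsection{Comparison to \cite{AGL24}}\label{ssec:comparison}

Call the first (roughly) $pn$ coordinates the \emph{head}, where $p$ is the decoding radius, and call the rest the \emph{tail} $T$. The plan of \cite[Section 4.2]{AGL24} is to find a codeword $c_0$ with exponentially many \emph{neighbors}, that is, codewords agreeing with $c_0$ on about $Rn$ tail coordinates. If $q$ is small, then $L$ of the neighbors coincide on a short part $I_0$ of the head. These $L$ neighbors and $c_0$ then fit in one ball of radius $pn$. We take from \cite{AGL24} this plan, the center of the ball, and the observation that few codewords are determined by their restriction to a set of fewer than $Rn$ coordinates.

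The last observation supplies a neighbor for each of exponentially many sets $A\subseteq T$. The difficulty is that different sets may supply the same neighbor, and most of the work in \cite{AGL24} goes into controlling this. We differ in two ways.

\begin{enumerate}
\item \textbf{No large-distance subcode.} Two codewords at distance $pn$ can agree on the entire tail. To exclude this, \cite[Lemma 4.1]{AGL24} uses a Johnson-type count to find a subcode of relative distance $p+p^L/(2L)$; related statements appear in \cite{GN14,GST22}. But only distance \emph{on the tail} matters, and the configuration above already controls it. Taking $I_0$ to be empty shows that at most $L-1$ other codewords lie within tail distance about $pn/L$ of $c_0$. So one lemma does two jobs. The gain from $p^L/(2L)$ to $p/L$ is also the source of our better constant.

\item \textbf{No set system.} In \cite[Lemma 4.2]{AGL24}, a Chernoff bound is used to build a family of sets $A$ in which any $W$ members have a large union, so that no neighbor arises $W$ times. We simply let $A$ be uniformly random. A codeword far from $c_0$ on the tail is exponentially unlikely to agree with $c_0$ on $A$, and a union bound finishes the proof.
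\end{enumerate}

\subsection{Warmup: Exactly optimal list-of-2 decoding}

The argument is especially transparent when $L=2$ and $\eps=0$. The binomial coefficient below is the one in \cite[Theorem 1.9]{BDG24}, where the code is linear and MDS.

\begin{proposition}
Let $k,r\ge1$ be integers, $n=k+3r$, and $q\ge4$. If $C\subseteq[q]^n$ has size $q^k$ and no ball of radius $2r$ contains three codewords, then $q^2\ge\frac12\binom{k+r}{k-1}$.
\end{proposition}

\begin{proof}
Let the head be the first $2r$ coordinates and let $T$ be the other $k+r$. Every codeword $c$ has the following two properties.
\begin{itemize}
\item[(a)] \emph{At most one other codeword agrees with $c$ on $k$ or more coordinates of $T$.} Given two, form a word by copying $r$ head symbols from each of them and the tail from $c$. It is within distance $2r$ of all three codewords.
\item[(b)] \emph{At most $q^2$ other codewords agree with $c$ on $k-1$ or more coordinates of $T$.} Otherwise two of them share their first two symbols. Copy those symbols, $r-1$ more head symbols from each of the two, and the tail from $c$. Again the result is within distance $2r$ of all three.
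\end{itemize}
For each $A\subseteq T$ of size $k-1$, all but at most $2q^{k-1}\le|C|/2$ codewords agree on $A$ with at least two others. Hence some $c$ does so for at least half of the sets $A$. By (a), each such $A$ is \emph{exactly} the set of tail coordinates on which $c$ agrees with some other codeword. Different sets $A$ therefore give different codewords, and (b) yields the bound.
\end{proof}

\section{The full lower bound}\label{sec:proof}

\subsection{Few codewords are close on the tail}

\begin{lemma}\label{lem:tail}
Let $0\le s\le r\le n/L$ be integers, and let $T:=\{Lr+1,\dots,n\}$. Suppose that no ball of radius $Lr$ contains $L+1$ codewords of $C\subseteq[q]^n$. Then for every $c_0\in C$, at most $(L-1)q^{Ls}$ other codewords $c$ satisfy $d_T(c,c_0)\le r+(L-1)s$.
\end{lemma}

\begin{proof}
Split the first $Lr$ coordinates into a block $I_0$ of size $Ls$ and blocks $I_1,\dots,I_L$ of size $r-s$. If the claim fails, then by pigeonhole some $L$ of the codewords in question, say $c_1,\dots,c_L$, coincide on $I_0$. Let $y$ equal $c_j$ on $I_0\cup I_j$ for each $j\in[L]$, and equal $c_0$ on $T$ (Figure~\ref{fig:center}). Then $d(y,c_0)\le Lr$, and for each $j\in[L]$,
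\[
 d(y,c_j)\le (L-1)(r-s)+d_T(c_j,c_0)\le Lr .
\]
So the ball of radius $Lr$ around $y$ contains $L+1$ codewords, a contradiction.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75]
  \draw[fill=red!35] (0,3) rectangle (15,3.5);
  \draw[fill=gray!40] (0,2) rectangle (15,2.5);
  \draw[fill=gray!40] (0,1) rectangle (15,1.5);
  \foreach \h in {0,1,2} {\draw[fill=cyan!60] (0,\h) rectangle (1,\h+0.5);}
  \foreach \h in {0,2} {\draw[fill=orange!50] (1,\h) rectangle (4,\h+0.5);}
  \foreach \h in {0,1} {\draw[fill=yellow!50] (4,\h) rectangle (7,\h+0.5);}
  \draw[fill=red!35] (7,2) rectangle (11,2.5);
  \draw[fill=red!35] (9.5,1) rectangle (13.5,1.5);
  \draw[fill=red!35] (7,0) rectangle (15,0.5);
  \draw[very thick] (0,0) rectangle (15,0.5);
  \foreach \x in {0,1,4,7,15} {\draw[dashed] (\x,-0.3) -- (\x,3.8);}
  \node at (-0.6,3.25) {$c_0$}; \node at (-0.6,2.25) {$c_1$};
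  \node at (-0.6,1.25) {$c_2$}; \node at (-0.6,0.25) {$y$};
  \node at (0.5,4) {$I_0$}; \node at (2.5,4) {$I_1$};
  \node at (5.5,4) {$I_2$}; \node at (11,4) {$T$};
  \node at (0.5,-0.5) {$2s$}; \node at (2.5,-0.5) {$r-s$};
  \node at (5.5,-0.5) {$r-s$}; \node at (11,-0.5) {$n-2r$};
\end{tikzpicture}
\caption{The center $y$ of Lemma~\ref{lem:tail} for $L=2$, following \cite{AGL24}. Each of $c_1,c_2$ differs from $y$ only in its gray parts: at most $r-s$ places in the head and $r+s$ in the tail.}
\label{fig:center}
\end{figure}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $q\ge2$, we may assume $\eps<\alpha_{L,R}$. Define the integers
\[
 r:=\left\lfloor\frac{(1-R-\eps)n}{L+1}\right\rfloor,\qquad
 s:=\left\lceil\frac{2\eps n}{L-1}\right\rceil,\qquad
 a:=n-(L+1)r-(L-1)s .
\]
From $L\ge2$, $\eps n\ge3L$, and $\eps<R(1-R)/(24L)$, we get
\begin{gather}
 s\le Ls\le 4\eps n+L\le 5\eps n\le\frac{(1-R)n}{2L}\le\frac{(1-R-2\eps)n}{L+1}\le r, \label{eq:rs}\\
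 Rn/2\le(R-2\eps)n\le a\le (R-\eps)n+L+1\le Rn-L. \label{eq:a}
\end{gather}
The radius $Lr$ is at most $\frac{L}{L+1}(1-R-\eps)n$, so Lemma~\ref{lem:tail} applies to $C$. Its tail $T$ has size $a+r+(L-1)s$.

Choose a codeword $c_0\in C$ and a set $A\subseteq T$ of size $a$, uniformly and independently. Let $\mathcal E$ be the event that at least $L$ other codewords agree with $c_0$ on $A$. We bound its probability from both sides.

\medskip\noindent\emph{Lower bound.} Fix $A$. Restriction to $A$ splits $C$ into at most $q^a$ classes, and $\mathcal E$ fails exactly when the class of $c_0$ has size at most $L$. By \eqref{eq:a}, this has probability at most $Lq^a/q^{Rn}\le L2^{-L}\le\frac12$. Hence $\Pr[\mathcal E]\ge\frac12$.

\medskip\noindent\emph{Upper bound.} Fix $c_0$. By Lemma~\ref{lem:tail} with $0$ in place of $s$, at most $L-1$ other codewords have tail distance at most $r$ from $c_0$. So if $\mathcal E$ occurs, some codeword $c$ that agrees with $c_0$ on $A$ satisfies
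\[
 r<d_T(c,c_0)\le|T\setminus A|=r+(L-1)s .
\]
By Lemma~\ref{lem:tail} again, at most $(L-1)q^{Ls}$ codewords $c$ have tail distance in this range. For any one of them to agree with $c_0$ on $A$, the set $A$ must avoid $r$ fixed coordinates of $T$ on which they differ. This has probability
\[
 \prod_{i=0}^{r-1}\Bigl(1-\frac{a}{|T|-i}\Bigr)\le\Bigl(1-\frac an\Bigr)^r\le2^{-ar/n}.
\]
A union bound gives $\Pr[\mathcal E]\le(L-1)q^{Ls}\,2^{-ar/n}$.

\medskip
Now compare the two bounds. Using \eqref{eq:rs}, \eqref{eq:a}, and $2(L-1)\le2^L\le q^{\eps n}$, we obtain
\[
 q^{6\eps n}\ge2(L-1)q^{Ls}\ge2^{ar/n}\ge2^{R(1-R)n/(4L)},
\]
and so $q\ge2^{\alpha_{L,R}/\eps}$.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:main} weakens as $L$ grows, while the volume bound $q\ge2^{\Omega_R(\min(L,1/\eps))}$ for long codes \cite[Remark 1.2]{AGL24} strengthens. In \cite[Section 5]{AGL24}, bounds of these two kinds are balanced at $L=1/\sqrt\eps$ for codes that satisfy an extra distance assumption. With our constant, the same balancing works without that assumption. The details are in Appendix~\ref{app:uniform}.

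\begin{corollary}\label{cor:uniform}
Under the hypotheses of Theorem~\ref{thm:main}, $q\ge2^{R(1-R)/(24\sqrt\eps)}$.
\end{corollary}

We do not know whether $\sqrt\eps$ can be replaced by $\eps$, so our argument leaves the following question open.

\begin{question}[{\cite[Question 5.1]{AGL24}}]
For sufficiently large $n$, does Theorem~\ref{thm:main} hold with a constant $\alpha_R>0$ that does not depend on $L$?
\end{question}

\appendix
\section{Deferred Proof of Corollary~\ref{cor:uniform}}\label{app:uniform}

This appendix is not needed for Theorem~\ref{thm:main}.

\begin{proof}
If $L\le1/\sqrt\eps$, apply Theorem~\ref{thm:main}. If $\eps>(1-R)/8$, the claim follows from $q\ge2$. In the remaining case we use the standard volume argument. Put
\[
 t:=\left\lfloor\tfrac{L}{L+1}(1-R-\eps)n\right\rfloor,\qquad g:=n-t,\qquad w:=\min(t,g).
\]
Then $t\ge\frac7{12}(1-R)n-1\ge\frac12(1-R)n$ and $Rn\le g\le(R+\eps+1/L)n+1$. In particular, $w\ge R(1-R)n/2$.

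As $g+w\le n$, we can fix $g$ disjoint groups of coordinates, of which $w$ are pairs and the rest are singletons. A uniformly random $y\in[q]^n$ agrees with a given codeword somewhere in every group with probability $q^{-g}(2-1/q)^w\ge q^{-g}2^{w/2}$. When this happens, the codeword is within distance $t$ of $y$. Counting the expected number of codewords within distance $t$ of $y$ gives $q^{Rn-g}2^{w/2}\le L\le q^L$. Since $L+1\le\eps n$, $1/L<\sqrt\eps$, and $\eps<1$, it follows that
\[
 2^{R(1-R)n/4}\le2^{w/2}\le q^{L+g-Rn}\le q^{(2\eps+1/L)n}\le q^{3\sqrt\eps\,n}.
\]
Hence $q\ge2^{R(1-R)/(12\sqrt\eps)}$.
\end{proof}

\end{document}
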